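# THE PRICE OF MIXING PENALTY/BARRIER EMBEDDINGS IN LINEARLY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider methods in which the linear constraints of a convex problem are embedded by different standard functions: logarithmic and power barriers, power loss functions, exponential and smoothed exact penalties. For nondegenerate problems Grossmann showed that the resulting path is Lipschitz continuous in the parameter $s$. We determine the exact worst-case rate of convergence of every such mixture without nondegeneracy. The problems covered include strictly feasible linear and convex quadratic programs with nonempty bounded solution sets, with one extra condition each for loss functions and smoothed exact penalties. In linear programming the logarithmic and the inverse barrier each give the rate $s$, but together only $s^{1/3}$. Other mixtures give arbitrarily small exponents. If each type receives its own parameter, not smaller than $s$, then one explicit rule gives the primal rate $O(s^{1/4})$ for all mixtures, and no exponent above $1/4$ can be achieved for all mixtures. For the primal-dual path no positive exponent can be achieved for all mixtures.

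**Keywords:** penalty/barrier, mixed embeddings, degeneracy, rate of convergence, lower bounds.

**2020 Mathematics Subject Classification:** 90C25, 90C05, 90C51, 65K05.

## 1 Introduction

Our subject is the speed at which mixed penalty/barrier paths converge for the problem

$$
f(x)\to\min!\quad\text{subject to}\quad u_i(x):=b_i-a_i^Tx\ge 0,\quad i=1,\dots,m. \tag{1}
$$

Here *mixed* means that each constraint may be embedded by a function of its own type. This freedom is a distinguishing feature of Grossmann's paper [10]. Under linear independence, strict complementarity and second order sufficiency he proves that the primal-dual path is Lipschitz continuous in the parameter $s$ up to $s=0$, and he bases a path-following Newton method on this fact. In that result mixing costs nothing.

We ask how much survives without the three hypotheses. Instead we assume:

- **(A1)** $f:\mathbb R^n\to\mathbb R$ is convex and twice continuously differentiable, and the null space $Z$ of $\nabla^2f(x)$ does not depend on $x$.
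- **(A2)** The solution set $S$ of (1) is nonempty and bounded, and some $\hat x$ satisfies $\hat u_i:=u_i(\hat x)>0$ for all $i$.

Condition (A1) covers linear, convex quadratic and smooth strongly convex objectives. Two further conditions, which concern only loss functions and smoothed exact penalties, are given in Section 2.

For a single type of embedding much is known about degenerate problems. Convergence for a large class of types is studied in [2]. In linear programming the rate is $O(s)$ for the logarithmic barrier [1] and for the exponential penalty [6]. In convex quadratic programming without strict complementarity the logarithmic barrier gives $s^{1/2}$ (cf. [14]). For this barrier there are also Lipschitz estimates without linear independence [11] and Hölder estimates for polynomial data [3]. Combinations of one barrier with one loss function are classical (cf. [4, 9, 12, 15]). We know of no earlier rates for degenerate problems in which two different barriers, or a barrier and the exponential penalty, act together.

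For the types listed in [10], and under the assumptions just mentioned, we obtain three results.

1. The exact worst-case rate of each mixture is given by a formula that does not involve $m$ or $n$ (Theorems 1–3). With the common parameter of [10], the exponent can be arbitrarily small even for linear programs.
2. One may try to repair this by giving each type its own parameter and measuring the error against the smallest one. The best primal exponent that can be guaranteed for all mixtures is then exactly $1/4$ (Theorem 4).
3. For the primal-dual path there is no such repair. For the barriers of orders $1,\dots,N$ on linear programs, the exponent $1/(N+1)$ of the common parameter is optimal up to a factor $O(\ln N)$ (Theorem 5).

Throughout, $c$ and $C$ denote positive constants that may depend on the problem and its embedding, but not on $s$. We write $a\asymp b$ for $cb\le a\le Cb$, and $u^\pm:=\max\{0,\pm u\}$.

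## 2 Mixed embeddings and parameter rules

A *type* is one of the following convex functions $\theta$, with derivative $\psi$.

- **barrier of order $q\ge1$:** $\theta(r)=+\infty$ for $r\ge0$, and for $r<0$
$$\theta(r)=-\ln|r|\quad(q=1),\qquad \theta(r)=\frac{|r|^{1-q}}{q-1}\quad(q>1),\qquad \psi(r)=|r|^{-q}.$$
The logarithmic barrier has order 1 and the inverse barrier has order 2. The $p$-th power barrier of [10] has order $p+1$.

- **smoothed exact penalty** ($M>0$ fixed), to which we assign the order $q=2$:
$$\theta(r)=M\big(r+\sqrt{r^2+1}\big),\qquad \psi(r)=M\Big(1+\frac r{\sqrt{r^2+1}}\Big).$$

- **exponential penalty:** $\theta(r)=\psi(r)=e^r$.

- **loss function** ($p\ge2$ fixed): $\theta(r)=(r^+)^p/p$ and $\psi(r)=(r^+)^{p-1}$.

The types that have an order are called *algebraic*. A *mixture* $T$ is a finite set of types, not all of them loss functions, and $T_0$ denotes the set of its algebraic types. Each constraint is given a type from $T$. The data belonging to the type of constraint $i$ carry the index $i$.

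A *parameter rule* assigns to each $\tau\in T$ a function $\sigma_\tau$ with

$$\sigma_\tau(s)\ge s,\qquad \lim_{s\to0+}\sigma_\tau(s)=0 .$$

No regularity is required, and we put $\bar\sigma:=\max_\tau\sigma_\tau$. The auxiliary problem is

$$
F(x,s):=f(x)+\sum_{i=1}^m\sigma_i(s)\,\theta_i\big(-u_i(x)/\sigma_i(s)\big)\to\min! \tag{2}
$$

Its solution $x(s)$ and the dual estimate $y(s)$ are characterized by

$$
\nabla f(x)+\sum_{i=1}^m y_ia_i=0,\qquad y_i=\psi_i\big(-u_i(x)/\sigma_i\big). \tag{3}
$$

The *common parameter* $\sigma_\tau(s)=s$ gives the path of [10]. The normalization $\sigma_\tau\ge s$ prevents a rate from being improved by merely renaming the parameter. It is the relevant one because the smallest parameter governs the ill-conditioning of (2), see Remark 3.

A problem with assigned types is called *admissible* if (A1), (A2) and the following conditions hold.

- **(A3)** No nonzero $d\in Z$ is orthogonal to all those $a_i$ whose type is not a loss function.
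- **(A4)** Some Karush-Kuhn-Tucker pair $(x^*,y^*)$ of (1) has $y_i^*<M_i$ for all constraints with a smoothed exact penalty.

If no loss function is used, then (A3) follows from (A1) and (A2). A bound as in (A4) is also required in [10].

For algebraic types we shall use the representation

$$
y_i=\kappa_i\,(\sigma_i/v_i)^{q_i}\quad\text{with}\quad v_i>0,\quad u_i^+\le v_i\le u_i^++\sigma_i . \tag{4}
$$

For a barrier take $\kappa_i=1$ and $v_i=u_i$. For the smoothed exact penalty we have

$$\psi(-r)=\tfrac M2\,\rho(r)^{-2},\qquad \rho(r)^2=\tfrac12\sqrt{r^2+1}\,\big(\sqrt{r^2+1}+r\big).$$

Here $r^2\le\rho^2\le r^2+1$ for $r\ge0$, and $\frac14<\rho^2<\frac12$ for $r<0$. So (4) holds with $\kappa_i=M_i/2$ and $v_i=\sigma_i\rho(u_i/\sigma_i)$.

We begin with a priori bounds of a familiar kind (cf. [2]).

**Lemma 1.** *For an admissible problem and any parameter rule, (2) has a unique solution $x(s)$. For small $s$, and with $u_i=u_i(x(s))$,*

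$$
\|x(s)\|+\|y(s)\|\le C,\qquad u_i\ge-C\bar\sigma,\qquad y_i(s)u_i\le C\bar\sigma,\qquad |f(x(s))-f(x^*)|\le C\bar\sigma. \tag{5}
$$

**Proof.** Let $y_i$ and $u_i$ be related as in (3). For each type, $|r|\psi_i(r)$ is bounded on $r\le-\hat u_i/2$. Distinguishing whether or not $u_i\le\sigma_i\hat u_i/2$, we get

$$
y_iu_i\le\bar\sigma\big(\tfrac12\hat u_iy_i+C\big). \tag{6}
$$

By (A4) there are $\varepsilon,R>0$ such that $\psi_i(r)\ge y_i^*+\varepsilon$ for $r\ge R$ whenever the type is not a barrier. Hence

$$
(y_i-y_i^*)\,u_i^-\ge\varepsilon u_i^--C\bar\sigma . \tag{7}
$$

Convexity gives $f(x)-f(x^*)\ge\sum_i y_i^*u_i(x)$. Therefore the convex function

$$\Phi(x):=f(x)-f(x^*)+\sum_i(y_i^*+\varepsilon)\,u_i(x)^-$$

satisfies $\Phi\ge\varepsilon\sum_i u_i^-$ and vanishes exactly on the compact set $S$. It follows that $\Phi(x)\ge c\|x\|-C$.

For fixed $s$ we have $F(x,s)\ge\Phi(x)-C_s\ln(2+\|x\|)$ with some $C_s>0$. Also, $F(\cdot,s)$ tends to $+\infty$ at the boundary of its domain. Thus a minimizer exists. It is unique because (A1) and (A3) make $F(\cdot,s)$ strictly convex.

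Now let $x=x(s)$, $\bar\sigma\le1$ and $\tilde x:=x^*+\bar\sigma(\hat x-x^*)$. Then

$$\nabla f(\tilde x)=-\sum_iy_i^*a_i+O(\bar\sigma),\qquad u_i(\tilde x)\ge\bar\sigma\hat u_i,\qquad y_i^*u_i(\tilde x)=\bar\sigma y_i^*\hat u_i .$$

Inserting this and (3) into $(\nabla f(x)-\nabla f(\tilde x))^T(x-\tilde x)\ge0$ yields

$$\sum_i\big[\bar\sigma\hat u_iy_i-(y_i-y_i^*)u_i\big]\le C\bar\sigma(1+\|x\|).$$

We apply (6) where $u_i\ge0$ and (7) where $u_i<0$, and obtain

$$
\sum_i(\bar\sigma y_i+u_i^-)\le C\bar\sigma(1+\|x\|). \tag{8}
$$

Moreover, $f(x)-f(x^*)\le\nabla f(x)^T(x-x^*)\le\sum_i y_iu_i$. With (6) and (8) this gives

$$c\|x\|-C\le\Phi(x)\le C\bar\sigma(1+\|x\|).$$

So $x(s)$ is bounded for small $s$, and (5) follows from (6), (8) and $0\le\Phi(x)\le C\bar\sigma$. ∎

## 3 Rate of convergence of the path

A *power rule* is given by *levels* $t_\tau\in(0,q_\tau]$, $\tau\in T_0$, through

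$$\sigma_\tau(s)=s^{t_\tau/q_\tau}\quad(\tau\in T_0),\qquad \sigma_\tau(s)=s\quad(\tau\notin T_0).$$

By (4), an algebraic constraint with fixed positive slack then has $y_i\asymp s^{t_i}$. The common parameter is the case $t_\tau=q_\tau$.

Let $\Lambda$ be the set of all levels if $f$ is linear, and this set together with $0$ if $f$ is not linear. We define

$$
\alpha:=\min\Big\{1,\ \ \frac{t_\tau}{q_\tau}\ \ (\tau\in T_0),\ \ \frac{t_\tau-\ell}{q_\tau+1}\ \ (\tau\in T_0,\ \ell\in\Lambda,\ \ell<t_\tau)\Big\} \tag{9}
$$

and

$$
\omega(s):=\begin{cases}s\ln(1/s),&\text{if }\alpha=1,\ \Lambda\ne\emptyset\text{ and }T\text{ contains the exponential penalty},\\ s^\alpha,&\text{otherwise.}\end{cases}
$$

**Theorem 1.** *For every admissible problem and every power rule there are $C,s_0>0$ such that*

$$\|x(s)-x(s')\|\le C\,\omega(s)\qquad\text{for }0<s'\le s\le s_0 .$$

*In particular, $x(s)$ converges to some $\bar x\in S$, and $\|x(s)-\bar x\|\le C\omega(s)$.*

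**Proof.** Suppose the estimate fails. Then there is a sequence of pairs $s'\le s\to0$ such that $x=x(s)$, $x'=x(s')$ and $\delta:=\|x-x'\|$ satisfy

$$\delta/\omega(s)\to\infty,\qquad (x-x')/\delta\to d\ne0 .$$

All statements below refer to late members of this sequence, and primes mark quantities at $x'$. By (9) we have $\bar\sigma(s')\le\bar\sigma(s)\le s^\alpha=o(\delta)$.

Let $J:=\{i:a_i^Td\neq0\}$. For $i\in J$ we have $u_i'-u_i=\delta\,(a_i^Td+o(1))$. Of the two points, call the one with the larger slack $u_i$ *far* and the other *near*. Thus $x'$ is far if $a_i^Td>0$, and $x$ is far if $a_i^Td<0$. By (5),

$$
u_i^{\rm far}-u_i^{\rm near}\ge c\delta,\qquad u_i^{\rm far}\ge c\delta\qquad(i\in J). \tag{10}
$$

If $\tilde s\in\{s,s'\}$ is the parameter of the far point, then (4) and (10) give

$$
y_i^{\rm far}\le\begin{cases}C\,\tilde s^{\,t_i}\delta^{-q_i}&\text{for algebraic types,}\\ e^{-c\delta/\tilde s}&\text{for the exponential penalty,}\\ 0&\text{for loss functions.}\end{cases} \tag{11}
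$$

In each case $y_i^{\rm far}\to0$.

*Step 1: if $d\in Z$, then $\nabla f(\cdot)^Td\equiv0$.* By (A1) this function is a constant $f_d$. Using (3) at $x$ and at $x'$ we find

$$-\sum_{a_i^Td>0}y_i'\,|a_i^Td|\ \le\ f_d\ \le\sum_{a_i^Td<0}y_i\,|a_i^Td| .$$

Both sums contain only far values, so $f_d=0$.

*Step 2: the case that $d\notin Z$ or that $J$ contains an algebraic constraint.* Put $\ell:=0$ if $d\notin Z$. Otherwise let $\ell$ be the smallest level occurring in $J$. In both cases $\ell\in\Lambda$. Set $\eta_i:=y_i/s^\ell$ and $\eta_i':=y_i'/(s')^\ell$. From (3), and from Step 1 if $\ell>0$, we get

$$
(\nabla f(x)-\nabla f(x'))^Td+\sum_{i\in J}|a_i^Td|\,\big(\eta_i^{\rm near}-\eta_i^{\rm far}\big)=0 . \tag{12}
$$

We estimate the terms from below.

- Let $i$ be algebraic with $t_i>\ell$. Then (9) and (11) give
$$\eta_i^{\rm far}\le Cs^{t_i-\ell}\delta^{-q_i}\le C\delta\,(s^\alpha/\delta)^{q_i+1}=o(\delta).$$
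- Let $i$ be exponential. Since $\Lambda\neq\emptyset$, we have $\omega(s)\ge s\ln(1/s)\ge\tilde s\ln(1/\tilde s)$. Hence $c\delta/\tilde s\ge(\ell+1)\ln(1/\tilde s)$, and $\eta_i^{\rm far}\le\tilde s=o(\delta)$.
- For a loss function, $\eta_i^{\rm far}=0$.
- Let $i$ be algebraic with $t_i=\ell$. Then $\eta_i=\kappa_iv_i^{-q_i}$ at both points. By (4), (5) and (10), the two values of $v_i$ are bounded and satisfy $v_i^{\rm far}-v_i^{\rm near}\ge c\delta$. Hence $\eta_i^{\rm near}-\eta_i^{\rm far}\ge c\delta$.

If $\ell>0$, then the first term of (12) vanishes and the last case in the list occurs at least once. If $\ell=0$, then the first term is at least $c\delta$, because $d^T\nabla^2f(\cdot)d$ is positive and continuous and the points are bounded. Since all $\eta_i^{\rm near}\ge0$, the left side of (12) is at least $c\delta-o(\delta)>0$. This is a contradiction.

*Step 3: the remaining case.* Now $d\in Z$, and $J$ contains only exponential and loss constraints. Let $J_\pm$ be the set of exponential constraints with $\pm a_i^Td>0$. Far loss terms vanish, so (3) and Step 1 give

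$$\sum_{J_+}y_i|a_i^Td|\le\sum_{J_-}y_i|a_i^Td|,\qquad \sum_{J_-}y_i'|a_i^Td|\le\sum_{J_+}y_i'|a_i^Td| .$$

By (A3) one of the sets $J_\pm$ is nonempty, and hence both are. Put $\Delta:=\min_{J_+}u_i-\min_{J_-}u_i$. Taking logarithms, we obtain $\Delta(x)\ge-Cs$ and $\Delta(x')\le Cs'$. But (10) gives $\Delta(x')-\Delta(x)\ge2c\delta$, which contradicts $s=o(\delta)$.

This proves the estimate. Convergence follows from Cauchy's criterion, and $\bar x\in S$ follows from (5). ∎

Arguing by contradiction with a normalized difference is a common device in the theory of error bounds, where objectives similar to (A1) also appear (cf. [13]). Here it reduces the problem to a single line.

Correspondingly, the worst cases have one variable. For $\tau\in T$ not a loss function, and $\tau'\in T_0\setminus\{\tau\}$, consider

$$
\begin{array}{lll}
(\mathrm P_1)&\psi_\tau(-1)\,x\to\min!&x\ge0\ \ (\text{type }\tau),\\[2pt]
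(\mathrm P_2)&0\to\min!&x\ge0\ \ (\text{type }\tau),\qquad -1\le x\le1\ \ (\text{both of type }\tau'),\\[2pt]
(\mathrm P_3)&\tfrac12x^2\to\min!&x\ge0\ \ (\text{type }\tau).
\end{array}
$$

The path of $(\mathrm P_1)$ is $x(s)=\sigma_\tau(s)$. We put $\mu:=\sigma_{\tau'}^{\,q_{\tau'}}$ for $(\mathrm P_2)$ and $\mu:=1$ for $(\mathrm P_3)$.

**Lemma 2.** *The paths of $(\mathrm P_2)$ and $(\mathrm P_3)$ have the following properties.*

*(a) Let $\tau$ be algebraic of order $q$, and let the parameter rule be arbitrary. Along any sequence $s\to0$ with $\sigma_\tau^q/\mu\to0$ we have $x(s)\asymp(\sigma_\tau^q/\mu)^{1/(q+1)}$.*

*(b) If $\tau$ is the exponential penalty and a power rule is used, then $x(s)\asymp s\ln(1/s)$.*

**Proof.** Equation (3) reads $h(x)=\psi_\tau(-x/\sigma_\tau)$. Here $h(x)=x$ for $(\mathrm P_3)$, and for $(\mathrm P_2)$

$$h(x)=\psi_{\tau'}\Big(\frac{x-1}{\sigma_{\tau'}}\Big)-\psi_{\tau'}\Big(\frac{-x-1}{\sigma_{\tau'}}\Big).$$

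The left side of the equation increases in $x$ and the right side decreases. So for $\xi>0$ the quotient $Q(\xi):=h(\xi)/\psi_\tau(-\xi/\sigma_\tau)$ is below $1$ if $\xi<x(s)$ and above $1$ if $\xi>x(s)$.

We have $h(0)=0$ and $\psi_{\tau'}'(r)\asymp|r|^{-q_{\tau'}-1}$ for $r\le-1$. Hence $h(\xi)\asymp\mu\xi$ for $0<\xi\le\frac12$ and small $s$.

In case (a) take $\xi=K(\sigma_\tau^q/\mu)^{1/(q+1)}$ with fixed $K>0$. Then $\xi\to0$, and $\xi/\sigma_\tau\to\infty$ because $\mu\le1$. By (4), eventually $cK^{q+1}\le Q(\xi)\le CK^{q+1}$ with $c,C$ independent of $K$. A small and a large value of $K$ give the claim.

In case (b) we have $\mu=s^\ell$ with $\ell\ge0$. For $\xi=Ks\ln(1/s)$ we get $Q(\xi)\asymp s^{\ell+1-K}\ln(1/s)$. Now take $K=\frac12$ and $K=\ell+2$. ∎

Let $\mathrm{LP}(T)$ be the product of all problems $(\mathrm P_1)$ and $(\mathrm P_2)$: each has its own variable, and the objectives are added. Let $\mathrm{QP}(T)$ contain in addition all problems $(\mathrm P_3)$. Both are admissible, and their paths consist of the paths of the factors.

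**Theorem 2.** *Consider $\mathrm{LP}(T)$ or $\mathrm{QP}(T)$, with the corresponding $\alpha$ and $\omega$.*

*(a) For every power rule, $\|x(s)-\bar x\|\ge c\,\omega(s)$ for small $s$.*

*(b) Suppose that an arbitrary parameter rule gives a convergent path with $\|x(s)-\bar x\|=O(s^\beta)$, $\beta>0$. Then some power rule has $\alpha\ge\beta$.*

**Proof.** (a) The entries $1$ and $t_\tau/q_\tau$ in (9) are accounted for by $(\mathrm P_1)$. The other entries are accounted for by Lemma 2(a), and the logarithmic case by Lemma 2(b). In each case the component concerned tends to $0$.

(b) The factors $(\mathrm P_1)$ show that $\beta\le1$ and $s\le\sigma_\tau\le Cs^\beta$ for $\tau\in T_0$. Choose a sequence $s\to0$ along which

$$
\frac{\ln\sigma_\tau(s)}{\ln s}\to\gamma_\tau\in[\beta,1]\qquad(\tau\in T_0), \tag{13}
$$

and put $t_\tau:=\gamma_\tau q_\tau$. Then $t_\tau/q_\tau\ge\beta$.

Let $\ell\in\Lambda$ with $\ell<t_\tau$. By Lemma 2(a), one component of the path equals $s^{(t_\tau-\ell)/(q_\tau+1)+o(1)}$ along the sequence. Its limit is therefore $0$, and the assumed rate implies $\beta\le(t_\tau-\ell)/(q_\tau+1)$. ∎

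With the common parameter, the dual path obeys the same bound, and a better one for linear programs.

**Theorem 3.** *For an admissible problem with the common parameter, $y(s)$ converges to some $\bar y$, and $\|y(s)-\bar y\|=O(\omega(s))$. If $f$ is linear, then $\|y(s)-\bar y\|=O(s)$ for every mixture.*

**Proof.** Let $\tilde\omega(s):=s$ for linear $f$, and $\tilde\omega:=\omega$ otherwise. It suffices to show $\|y(s)-y(s')\|\le C\tilde\omega(s)$ for $s'\le s$ and small $s$. If this fails, then along some sequence $\delta:=\|y-y'\|$ satisfies $\delta/\tilde\omega(s)\to\infty$ and $(y-y')/\delta\to w\ne0$.

By (3) and Theorem 1,

$$\sum_i(y_i-y_i')a_i=\nabla f(x')-\nabla f(x)=o(\delta).$$

Hence $\sum_i w_ia_i=0$, and $\sum_i w_iu_i(\cdot)$ is the constant $w^Tb$.

If $w_i>0$, then $y_i\ge c\delta$, and (5) gives $u_i\le Cs/\delta\to0$. If $w_i<0$, then (5) gives $w_iu_i\le Cs$. Thus $w^Tb\le0$. The same argument at $x'$, with $-w$ in place of $w$, gives $w^Tb\ge0$. Consequently

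$$\sum_iw_i\big(u_i/s-u_i'/s'\big)=0 .$$

For $w_i\ne0$, however, $y_i-y_i'$ has the sign of $w_i$. Since $\psi_i$ is nondecreasing, $u_i/s-u_i'/s'$ has the opposite sign. So the sum is negative, a contradiction. ∎

Setting $t_\tau=q_\tau$ in Theorems 1–3 we obtain

**Corollary 1.** *With the common parameter, the exact worst-case rate of the primal-dual path over admissible problems is $\omega(s)$. It equals $s$ for linear programs if and only if, apart from loss functions, $T$ consists either of the exponential penalty alone or of algebraic types of one order.*

Some cases are listed below. Adding loss functions changes no entry.

| mixture | linear $f$ | nonlinear $f$ |
|---|---|---|
| logarithmic barrier | $s$ | $s^{1/2}$ |
| inverse barrier, smoothed exact penalty, or both | $s$ | $s^{2/3}$ |
| exponential penalty | $s$ | $s\ln(1/s)$ |
| logarithmic barrier and exponential penalty | $s\ln(1/s)$ | $s^{1/2}$ |
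| logarithmic and inverse barrier | $s^{1/3}$ | $s^{1/3}$ |
| barriers of orders $1,\dots,N$, $N\ge2$ | $s^{1/(N+1)}$ | $s^{1/(N+1)}$ |

**Remark 1.** For linear or quadratic $f$ these rates imply two-point estimates like those of [10, Corollary 1]. The path is then definable in the real exponential field, which is o-minimal [16]. So it is continuously differentiable for small $s$, and each quotient $\dot x_j/\dot\omega$ has a limit in $[-\infty,\infty]$ (cf. [7]). By l'Hôpital's rule and Theorem 1 this limit is finite. Hence $\|x(s)-x(s')\|\le C|\omega(s)-\omega(s')|$ for small $s,s'$. The same argument applies to $y$ in Theorem 3.

**Remark 2.** Theorem 1 has no counterpart for the whole class defined by conditions (i)–(vii) of [10]. Take

$$\psi(r)=e^{g(r)},\qquad g(r)=r\big(1+\tfrac1{20}\sin\ln(1+r^2)\big).$$

Then $|g'-1|\le\frac3{20}$ and $|g''|\le\frac14$. So $\psi$ is increasing and convex, and $\psi,\psi',\psi''$ decay exponentially at $-\infty$. Thus $\psi$ belongs to that class.

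Used alone on a linear program with (A2), this type gives the rate $O(s)$. Indeed, Lemma 1 and Steps 1 and 3 of the proof of Theorem 1 need only $g'\ge\frac12$.

Now take $f=0$, and embed $x\ge0$ by the exponential penalty and $x\le1$ by the new type, with the common parameter. Then (3) becomes

$$\frac x{1-x}=1+\tfrac1{20}\sin\ln\Big(1+\frac{(1-x)^2}{s^2}\Big).$$

Along the path the argument of the sine tends continuously to infinity, so $x(s)$ has no limit. Divergent paths for specially constructed barriers are known (cf. [5]). Here the divergence is caused by mixing alone.

**Remark 3.** In $(\mathrm P_1)$ the second derivative of $F$ at $x(s)$ is $\psi_\tau'(-1)/\sigma_\tau$. For a barrier, the distance of $x(s)$ from the boundary of the domain is $\sigma_\tau$. So the smallest parameter determines the size of the Hessian and bounds the radius of convergence of Newton's method, as $s$ does in [10, Theorem 2].

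## 4 Optimal parameter rules

Let $\alpha^*(T)$ be the supremum of (9), for linear $f$, over all power rules. By Theorem 1, every exponent below $\alpha^*(T)$ is achieved by one rule on all admissible linear programs. By Theorem 2(b), no rule achieves a larger exponent on $\mathrm{LP}(T)$, even if the rule is designed for this one problem.

**Corollary 2.** *If $T_0$ consists of two types of orders $q<q'$, then*

$$\alpha^*(T)=\max\Big\{\frac q{q'},\ \frac{q'}{q+q'+1}\Big\}<1 .$$

**Proof.** Let $t\le q$ and $t'\le q'$ be the levels.

If $t=t'$, then $\alpha=t/q'\le q/q'$, with equality for $t=q$.

If $t<t'$, then $q'\ge t+(t'-t)\ge\alpha q+\alpha(q'+1)$. Equality holds for $t'=q'$ and $t=qq'/(q+q'+1)$.

If $t'<t$, the same argument gives the smaller bound $\alpha\le q/(q+q'+1)$. ∎

For the logarithmic and the inverse barrier, the exponent $1/3$ can thus be raised to $1/2$ and no further. For larger mixtures the exponent of the common parameter can approach $0$, but the optimal exponent cannot. Let $T_N$ consist of the barriers of orders $1,\dots,N$. We index these types by their orders.

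**Theorem 4.** *(a) Give every algebraic type of order $q$ the level*

$$
t=2^j-1,\qquad\text{where the integer $j$ is defined by }\ 2^j\le q+1<2^{j+1}. \tag{14}
$$

*With this power rule, $\|x(s)-\bar x\|=O(s^{1/4})$ for every mixture and every admissible problem.*

*(b) As $N\to\infty$,*

$$
\alpha^*(T_N)=\frac14+(1+o(1))\Big(\frac{\pi}{2\log_2N}\Big)^2 . \tag{15}
$$

*In particular, for every $\beta>\frac14$ there is a linear program $\mathrm{LP}(T_N)$ on which no parameter rule gives a path converging with the rate $O(s^\beta)$.*

**Proof.** (a) We have $1\le t\le q$. Every smaller level, and also $0$, is at most $2^{j-1}-1$. Its distance from $t$ is therefore at least $2^{j-1}>(q+1)/4$. In particular $t/q>\frac14$. Hence $\alpha>\frac14$, and Theorem 1 applies.

(b) *Upper bound.* Consider a power rule for $T_N$ with $\alpha>\frac14$. Put $n_0:=1$. As long as $n_{j-1}\le N$, define

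$$\lambda_j:=\min\{t_q:\ n_{j-1}\le q\le N\},\qquad n_j:=1+\max\{q:\ t_q=\lambda_j\}.$$

Both sequences increase strictly, and the process ends with $n_K=N+1$ for some $K$. Put $\lambda_{K+1}:=N+1$. Since $t_q\le q$, we have $\lambda_{j+1}\le n_j$ for $0\le j\le K$.

The barrier of order $n_j-1$ has the level $\lambda_j$. So (9) gives $\alpha(n_1-1)\le\lambda_1\le1$, and $\alpha n_j\le\lambda_j-\lambda_{j-1}$ for $2\le j\le K$. As $n_1$ is an integer, we conclude that

$$
\lambda_2\le4,\qquad \alpha\lambda_{j+1}+\lambda_{j-1}\le\lambda_j\quad(2\le j\le K). \tag{16}
$$

We draw two consequences from (16). First, because $\alpha>\frac14$, the sequence $2^{-j}\lambda_j$ is concave. Its second term and its first increment are at most $1$. Hence $N+1\le K\,2^{K+1}$, that is,

$$K\ge(1-o(1))\log_2N$$

uniformly in the rule.

Second, the positive numbers $w_j:=\alpha^{j/2}\lambda_j$ satisfy $w_{j+1}+w_{j-1}\le\alpha^{-1/2}w_j$. Multiply this by $e_j:=\sin((j-1)\pi/K)$ and sum over $2\le j\le K$. Since $e_1=e_{K+1}=0$ and $e_{j-1}+e_{j+1}=2\cos(\pi/K)e_j$, we obtain $2\cos(\pi/K)\le\alpha^{-1/2}$. For $K\ge3$ this means

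$$\alpha\le\tfrac14+\tfrac14\tan^2(\pi/K).$$

Together with the bound on $K$, this proves "$\le$" in (15).

*Lower bound.* Let $N$ be large, and now set

$$K:=\lceil\log_2N\rceil+4,\qquad \vartheta:=\frac\pi{K+13},\qquad \rho:=2\cos\vartheta,\qquad \beta:=\rho^{-2}=\tfrac14+\tfrac14\tan^2\vartheta .$$

Define $z_0=2$, $z_1=\frac92$ and $\beta z_{j+1}=z_j-z_{j-1}$. The solution of this recursion is

$$z_j=\rho^j\Big(2\cos j\vartheta+b\,\frac{\sin j\vartheta}{\sin\vartheta}\Big),\qquad b=\frac9{2\rho}-\rho\ge\frac14 .$$

We have $\sin K\vartheta/\sin\vartheta=\sin13\vartheta/\sin\vartheta\ge12$ for large $N$. So the bracket is at least $1$ for $j=K$, and it equals $2$ for $j=0$. A combination of sine and cosine that is positive at both ends of an interval shorter than $\pi$ is positive on the whole interval. Hence $z_0,\dots,z_K>0$.

The recursion now gives $z_0<\dots<z_{K-1}$ and

$$z_{K-1}\ge\beta z_K\ge\rho^K/4\ge4N\cos^K\vartheta>N+1 .$$

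For $1\le q\le N$ choose $j\le K-2$ with $z_j\le q+1<z_{j+1}$, and put $t_q:=z_j-1\in[1,q]$.

If $j\ge1$, then $t_q$ exceeds every smaller level, and also $0$, by at least $z_j-z_{j-1}=\beta z_{j+1}>\beta(q+1)$. If $j=0$, there is no smaller level, and $t_q/q>\frac27\ge\beta$. Thus $\alpha\ge\beta$, which proves "$\ge$" in (15).

The last assertion of the theorem follows from (15) and Theorem 2(b). ∎

Rule (14) achieves its primal rate by separating the parameters. When the multipliers are not unique, this separation slows down the dual path. To show that the conflict cannot be avoided, we enlarge $\mathrm{LP}(T_N)$ by the factors

$$(\mathrm P_4)\qquad x_1+x_2\to\min!\qquad x_1\ge0,\ x_2\ge0\ \ (\text{order }q'),\qquad x_2-x_1\ge0\ \ (\text{order }q)$$

for all $q\ne q'$. The enlarged linear program is again admissible.

**Theorem 5.** *Let $N\ge2$, and let $P_N$ be the number of primes in $(N/2,N]$. Suppose that, for some parameter rule, the primal and the dual path of the enlarged program both converge with the rate $O(s^\beta)$, $\beta>0$. Then*

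$$\beta<\frac3{P_N}=(6+o(1))\frac{\ln N}N .$$

*The common parameter achieves $\beta=1/(N+1)$ on all admissible linear programs with types from $T_N$.*

**Proof.** The last statement is part of Corollary 1. For the first, take the sequence (13) and the levels $t_q=q\gamma_q$. As shown there, their exponent (9) is at least $\beta$.

Let $z\in(0,1)$ be the dual estimate of the third constraint in $(\mathrm P_4)$. By (3), the other two estimates are $1+z$ and $1-z$. Expressing the three slacks by (4), we get

$$z^{1/q}\big[(1-z)^{-1/q'}-(1+z)^{-1/q'}\big]=\sigma_q/\sigma_{q'} .$$

The left side increases in $z$ and is asymptotic to $(2/q')z^{1+1/q}$ as $z\to0$. If $\gamma_q>\gamma_{q'}$, it follows that

$$z=s^{(\gamma_q-\gamma_{q'})q/(q+1)+o(1)}$$

along the sequence. So the limit of $z$ is $0$, and $\gamma_q-\gamma_{q'}\ge\beta$.

Now let $q$ run through the primes in $(N/2,N]$. The distinct values of $\gamma_q$ lie in $[\beta,1]$ and are at least $\beta$ apart, so there are at most $1/\beta$ of them. By (9), the distinct values of $t_q$ lie in $[\beta N/2,N]$ and are at least $\beta N/2$ apart, so there are at most $2/\beta$ of them.

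Form a bipartite graph on these two sets of values, in which the prime $q$ is an edge joining $t_q$ and $\gamma_q$. Since $q=t_q/\gamma_q$, different primes give different edges. On a cycle, the product of the odd-numbered edges would equal the product of the even-numbered edges, contrary to unique factorization. So the graph is a forest and has fewer edges than vertices. This gives $P_N<3/\beta$. The asymptotic form follows from the prime number theorem. ∎

The device of viewing integers as edges between their factors goes back to Erdős [8].

**Remark 4.** Theorem 5 leaves a gap of order $\ln N$ between the two exponents, and we have not closed it. The lower bounds of this section concern one parameter for each type. They do not cover parameters tuned separately for each constraint of a given problem.

**Remark 5.** Our rates describe the motion of the path, which is what enters the analysis of path-following in [10]. The error in the objective and the infeasibility remain $O(\bar\sigma)$ by Lemma 1. Suppose that $\alpha<1$ and that points $x_k$ satisfy $\|x_k-x(s_k)\|\le Cs_k$ with $s_k=\nu^ks_0$, as in [10, Theorem 3]. On the problems of Theorem 2 they then satisfy $\|x_k-\bar x\|\asymp\nu^{\alpha k}$ for large $k$. So the error bound $O(s_k)$ of that theorem fails for the distance to the limit, however the points are computed.
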